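\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{The steady state of the blocked Fixed-Cycle Traffic-Light queue
by division with remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The blocked Fixed-Cycle Traffic-Light queue of Timmerman and Boon models a
group of lanes on which pedestrians can hold up vehicles during the green
period. For loads below capacity, their main result writes the generating
function of the steady-state queue length as a quotient, with constants that
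are found from the zeros of the denominator. We give a short proof based on
one elementary lemma about division with remainder. Assuming only finite
means, the lemma yields the existence of a steady state, the number of zeros
and the linear equations for the constants. Neither a slot-by-slot recursion
nor Rouch\'e's theorem is needed. The equations have exactly one solution
under a mild condition on blockages of an empty queue, which holds for the
choices worked out by Timmerman and Boon. We also recover their original
system of equations. It is uniquely solvable if, in addition, the denominator
is nonzero at the origin, and it can be singular otherwise.
\end{abstract}

\section{Introduction}

The Fixed-Cycle Traffic-Light (FCTL) queue is the basic stochastic model for a
lane with fixed green and red times, see~\cite{darroch,vanleeuwaarden}.
Timmerman and Boon~\cite{tb} introduced the blocked FCTL (bFCTL) queue, which
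has two further features:
\begin{itemize}
\item There are $m$ lanes, so that delayed vehicles leave in batches of up
to $m$;
\item In the first $g_1$ of the $g$ green slots, pedestrians may block a
turning batch, and with it the entire queue.
\end{itemize}
Their main result \cite[Section~3]{tb} is as follows. The queue is stable when
the mean number of arrivals per cycle is below an explicit capacity. The
probability generating function (PGF) of the \emph{overflow queue}, the queue
at the end of the green period, is then a quotient whose denominator has $mg$
zeros in the closed unit disk. The numerator contains finitely many unknown
probabilities, which follow from linear equations supplied by these zeros.

The derivation in~\cite{tb} has four parts: a Markov reward model for the
capacity, seven recursions between the PGFs in successive slots, Rouch\'e's
theorem as in~\cite{adan} for the number of zeros, and $(m-1)g_1$ additional
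equations to match the $mg+(m-1)g_1$ unknowns. Stability is inferred from the
meaning of the capacity, and solvability of the equations is supported by
counting them and by numerical experience.

Our proof looks at the queue once per cycle. On a queue of at least $N=mg$
vehicles, a cycle has the effect of replacing a factor $z^N$ in the PGF by a
fixed PGF $A(z)$. Repeating this replacement is long division by $z^N-A(z)$,
and the division converges because every step lowers the mean. The steady
state and the zeros can both be read off from quotients and remainders.

Several ingredients have a history. Unknowns taken at a single moment of the
cycle were used for one lane without blockages by Boon and van Leeuwaarden
\cite[Theorem~3.4]{networks}. Markov chains that move as a random walk outside
finitely many states were studied in general by Abolnikov and
Dukhovny~\cite{ad} and by Gail, Hantler and Taylor~\cite{ght96}, so ergodicity
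criteria and root equations for such chains are known. Watching a chain only
in its boundary states is a standard matrix-analytic idea,
see~\cite{ght97,neuts}. Our division lemma is a positive variant of
Weierstrass division, and we count the zeros in the way that the preparation
theorem is classically deduced from the division theorem
\cite[Chapter~2]{gr}. The factorization that results is that of Wiener and
Hopf \cite[Chapter~XII]{feller}. Cohen and Down~\cite{cd} showed, for another
model, how to avoid Rouch\'e's theorem once ergodicity is known, and
contour integrals replace the zeros for the FCTL queue and some of its
variants in~\cite{pollaczek,oblakova}. We use none of these results. Beyond
elementary facts on power series, we need only textbook properties of Markov
chains and Wald's identity.

For loads below capacity and input with finite means, this paper contributes
the following:
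\begin{itemize}
\item[(i)] We derive the existence of a steady state, its PGF and the number
of zeros from a single lemma. There are $mg$ unknowns, and multiple zeros are
allowed.
\item[(ii)] We prove stability and unique solvability under
Assumption~\ref{as:empty}, a condition on blockages of an empty queue that is
met by the choices in \cite[Remark~5]{tb}. Without any such condition the
steady state need not be unique.
\item[(iii)] We recover the formula and the equations in the unknowns
of~\cite{tb}, and prove that those equations are uniquely solvable if
Assumption~\ref{as:empty} holds and $A(0)>0$.
\end{itemize}

\subsection*{Paper outline}
Section~\ref{sec:model} defines the model. The main theorem is stated and
proved in Subsections~\ref{sub:capacity} and~\ref{sub:pgf}.
Subsection~\ref{sub:slots} treats the other slots and the equations
of~\cite{tb}. Section~\ref{sec:examples} gives examples, and
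Section~\ref{sec:conclusion} concludes.

\section{Model description}\label{sec:model}

The first three assumptions restate the model of~\cite{tb} and are in force
throughout.

\begin{assumption}[Cycle]
A cycle consists of the green slots $1,\dots,g$ and the red slots
$g+1,\dots,c$, where $g=g_1+g_2$ with $g_1\ge0$ and $g_2\ge1$. The state at
the end of a slot is $(x,s)$, where $x$ is the queue length and $s$ is $b$
(blocked) or $u$ (unblocked). An empty queue is unblocked.
\end{assumption}

\begin{assumption}[Input]
In slot $i$ there are $Y_i$ arrivals. In a green slot $i$, a new batch at the
head of the queue turns with probability $p_i$, pedestrians cross with
probability $q_i$, and $Y_{i,b}$ is the number of arrivals that they would
block at an empty queue. For $g_1<i\le g$ we put $p_i=q_i=0$ and $Y_{i,b}=0$.
The $Y_i$ and $Y_{i,b}$ have finite means and PGFs $Y_i(z)$ and $Y_{i,b}(z)$.
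All these variables and events are independent, within and between cycles.
\end{assumption}

\begin{assumption}[Transitions]\label{as:transitions}
A red slot $i$ adds $Y_i$ vehicles to the queue. In a green slot $i$, a
nonempty queue in state $(x,s)$ is blocked if pedestrians cross and, moreover,
$s=b$ or the new batch turns. Its next state is
\[
\begin{cases}
(x+Y_i,\,b) & \text{if it is blocked},\\
(x+Y_i-m,\,u) & \text{if it is not blocked and } x\ge m,\\
(0,\,u) & \text{if it is not blocked and } x<m.
\end{cases}
\]
An empty queue moves to $(Y_{i,b},b)$ if pedestrians cross and $Y_{i,b}>0$,
and stays empty otherwise.
\end{assumption}

A transition that uses $Y_{i,b}$ uses neither $Y_i$ nor the turning event, so
it is no restriction to take $Y_{i,b}$ independent of them. The next
assumption is used only where we mention it.

\begin{assumption}[Blockages of an empty queue]\label{as:empty}
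Let $y_i$ be the smallest possible value of $Y_i$. For $i\le g_1$, the
smallest possible value of $Y_{i,b}$ is $y_i$ if $p_i=1$, and $0$ if $p_i<1$.
\end{assumption}

\begin{remark}
In \cite[Remark~5]{tb}, $Y_{i,b}$ counts the arrivals from the first turning
vehicle onwards, so that $Y_{i,b}=0$ if $p_i=0$ and $Y_{i,b}=Y_i$ if $p_i=1$.
This satisfies Assumption~\ref{as:empty} for all arrival distributions. If
$\Prob(Y_i=0)>0$ for $i\le g_1$, so does every other rule that selects the
blocked vehicles among the arrivals.
\end{remark}

As $q_g=0$, the overflow queue is never blocked, and its successive values
form a Markov chain on $\{0,1,\dots\}$. One step of this chain consists of the
red slots followed by the green slots. We call the queue \emph{stable} if this
chain has a state that is reached from every state, itself included, in finite
mean time.

\section{Capacity, PGFs, and performance measures}

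We write $N=mg$ and $\lambda=\sum_{i=1}^c\E[Y_i]$. Let $F_x(z)$ be the PGF of
the next overflow queue when the present one is $x$. It has a finite mean and
involves no unknowns. The proof does not need a formula for $F_x$ when $x<N$;
Subsection~\ref{sub:slots} shows how to evaluate it.

\subsection{Capacity}\label{sub:capacity}

As long as the queue is nonempty, the label $s$ is a Markov chain of its own,
independent of the arrivals. It starts in $u$, and in slot $i$ it moves from
$s$ to $b$ with probability $\theta_{i,s}$, where $\theta_{i,u}=p_iq_i$ and
$\theta_{i,b}=q_i$. This two-state chain is in $b$ after slot $i$ with
probability $\gamma_i$, where
\begin{equation}\label{eq:gamma}
\gamma_0=0,\qquad \gamma_i=q_i\gamma_{i-1}+p_iq_i(1-\gamma_{i-1}).
\end{equation}
Let $J$ be its number of visits to $b$ in the $g$ green slots. The
\emph{capacity} is the mean number of departures per cycle from a long
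queue,\footnote{This is the quantity called $r_0$ in~\cite{tb}, as described
there in words and as used in Section~4.1 of that paper. The printed recursion
(3.1)--(3.8) there omits the reward for slot $g$.}
\[
C=m(g-\E[J])=m\sum_{i=1}^g(1-\gamma_i).
\]
We further define
\begin{equation}\label{eq:A}
A(z)=\E[z^{mJ}]\prod_{i=1}^cY_i(z),\qquad D(z)=z^N-A(z),\qquad
\delta=C-\lambda.
\end{equation}

\begin{lemma}\label{lem:cycle}
We have $A'(1)=N-\delta$, and $F_x(z)=z^{x-N}A(z)$ for all $x\ge N$.
\end{lemma}

\begin{proof}
First, $A'(1)=m\E[J]+\lambda=N-\delta$. If $x\ge N$, every green slot starts
with at least $x-m(g-1)\ge m$ vehicles. Exactly $m$ vehicles therefore leave
in each unblocked slot, and the next overflow queue is
$x+\sum_iY_i-m(g-J)$.
\end{proof}

\subsection{Derivation of the PGF of the overflow queue}\label{sub:pgf}

Zeros are counted with multiplicity, and to \emph{vanish at} a zero of $D$
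means to vanish there to at least the same order. If $\delta>0$, zeros on the
unit circle are simple, because there $|A'(z)|\le A'(1)<N=|Nz^{N-1}|$. Higher
orders thus occur only in the open disk, where PGFs are analytic.

\begin{theorem}\label{thm:main}
Suppose that $\lambda<C$.
\begin{itemize}
\item[(a)] The function $D$ has exactly $N$ zeros in $|z|\le1$, one of which
is $z=1$.
\item[(b)] The overflow queue has a stationary distribution. The PGF of any
such distribution is
\begin{equation}\label{eq:main}
X_g(z)=\frac{\sum_{x<N}\pi_x\bigl(z^NF_x(z)-z^xA(z)\bigr)}{z^N-A(z)},
\end{equation}
where the probabilities $\pi_x=\Prob(X_g=x)$, $0\le x<N$, solve the following
$N$ linear equations:
\begin{gather}
B(z):=\sum_{x<N}\pi_x\bigl(F_x(z)-z^x\bigr)
\text{ vanishes at the $N-1$ zeros in (a) other than $1$},\label{eq:roots}\\
\sum_{x<N}\pi_x+B'(1)/\delta=1.\label{eq:norm}
\end{gather}
\item[(c)] Under Assumption~\ref{as:empty}, these equations have exactly one
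solution in $\mathbb{C}^N$, the queue is stable, and the distribution of the
overflow queue converges to the stationary one from every initial state.
\end{itemize}
Conversely, if the queue is stable, then $\lambda<C$.
\end{theorem}

\subsubsection{Division with remainder}

Let $\ell^1$ be the set of power series with absolutely summable complex
coefficients. It is closed under multiplication, and its members are
continuous on $|z|\le1$ and analytic on $|z|<1$.

\begin{lemma}\label{lem:division}
Let $A$ be any PGF with $\delta=N-A'(1)>0$, and let $D=z^N-A$.
\begin{itemize}
\item[(i)] Every PGF $F$ with finite mean can be written as $F=R+DT$, where
$R$ is a PGF of degree less than $N$ and $T\in\ell^1$ has nonnegative
coefficients.
\item[(ii)] If $T\in\ell^1$ and $DT$ is a polynomial of degree less than $N$,
then $T=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Start with $F^{(0)}=F$. Split $F^{(n)}=R^{(n)}+z^NT^{(n)}$ with
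$\deg R^{(n)}<N$, and put
\[
F^{(n+1)}=R^{(n)}+AT^{(n)}=F^{(n)}-DT^{(n)}.
\]
This is again a PGF, and its mean is that of $F^{(n)}$ minus
$\delta T^{(n)}(1)$. Means are nonnegative, so
$\sum_nT^{(n)}(1)\le F'(1)/\delta$. Hence $T=\sum_nT^{(n)}$ lies in $\ell^1$,
and $F^{(n)}$ converges in $\ell^1$ to a PGF $R=F-DT$. Since $T^{(n)}\to0$, we
have $\deg R<N$.

(ii) Let $a_j$ and $t_k$ be the coefficients of $A$ and $T$, with $t_k=0$ for
$k<0$. The coefficient of $z^{k+N}$ in $DT$ is zero, that is,
\[
t_k=\sum_{j\ge0}a_jt_{k+N-j},\qquad k\ge0.
\]
If $T\ne0$, take the largest $k$ at which $|t_k|$ is maximal. As $A'(1)<N$,
there is a $j<N$ with $a_j>0$, and for this $j$ we have $|t_{k+N-j}|<|t_k|$.
The average on the right then has modulus less than $|t_k|$, a contradiction.
\end{proof}

\begin{remark}\label{rem:meaning}
Take $A$ from~\eqref{eq:A}, start the overflow queue with PGF $F$, and freeze
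it as soon as it is below $N$. By Lemma~\ref{lem:cycle}, $F^{(n)}$ is its PGF
after $n$ cycles, and $T^{(n)}(1)$ is the probability that it is not yet
frozen. So $T(1)$ is the mean time needed to get below $N$, and $R$ is the PGF
of the state then reached.
\end{remark}

\subsubsection{The zeros and the unknowns}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Divide $z^N$ by $D$ to get $z^N=R+DT$, and put $H=z^N-R=DT$. The polynomial
$H$ has all its $N$ zeros in $|z|\le1$, since $|R(z)|\le|z|^{N-1}$ for
$|z|>1$. Those on the unit circle are simple, since $R'(1)<N$. The latter
inequality also allows us to apply Lemma~\ref{lem:division}(i) with $H$ as the
divisor. This gives $A=\tilde R+HV$ with $\deg\tilde R<N$ and $V\in\ell^1$.
Now $D=z^N-A=H(1-V)+R-\tilde R$, so
\[
D\cdot\bigl(1-T(1-V)\bigr)=R-\tilde R.
\]
Lemma~\ref{lem:division}(ii) yields $T(1-V)=1$. Thus $T$ has no zeros in
$|z|\le1$, and $D$ has the same zeros there as $H=DT$. Clearly $D(1)=0$.
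\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Write an arbitrary $X\in\ell^1$ as $X=\sum_{x<N}\pi_xz^x+z^NT$. By
Lemma~\ref{lem:cycle}, the transition matrix of the overflow queue maps $X$ to
$\sum_{x<N}\pi_xF_x+AT$. Therefore
\begin{equation}\label{eq:balance}
X\text{ is invariant}\iff DT=B.
\end{equation}
In that case $DX=D\sum_{x<N}\pi_xz^x+z^NB$, which is~\eqref{eq:main}.

For $x<N$, divide $F_x=R_x+DT_x$. The coefficients of the $R_x$ form the rows
of an $N\times N$ stochastic matrix $\mathbf R$, and
\begin{equation}\label{eq:B}
B=\rho+D\sum_{x<N}\pi_xT_x,\qquad\text{where}\quad
\rho=\sum_{x<N}\pi_x(R_x-z^x).
\end{equation}
By Lemma~\ref{lem:division}(ii), $DT=B$ holds if and only if $\rho=0$ and
$T=\sum_{x<N}\pi_xT_x$. With $\pi=(\pi_0,\dots,\pi_{N-1})$, this says that
\begin{equation}\label{eq:rootfree}
X\text{ is invariant}\iff \pi\mathbf R=\pi\ \text{ and }\
X=\sum_{x<N}\pi_x\bigl(z^x+z^NT_x\bigr).
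\end{equation}
A finite stochastic matrix has a stationary probability vector. By
\eqref{eq:rootfree}, such a vector gives a nonzero invariant $X\in\ell^1$ with
nonnegative coefficients, and $X/X(1)$ is a stationary PGF.

By~\eqref{eq:B}, condition~\eqref{eq:roots} holds if and only if $\rho$
vanishes at the same $N-1$ zeros. As $\rho(1)=0$ and $\deg\rho<N$, this means
$\rho=0$, or $\pi\mathbf R=\pi$. For the corresponding $X$
in~\eqref{eq:rootfree}, divide $DT=B$ by $z-1$ and let $z\uparrow1$. We get
$\delta T(1)=B'(1)$, so~\eqref{eq:norm} says that $X(1)=1$. Hence the
solutions of \eqref{eq:roots}--\eqref{eq:norm} correspond one-to-one to the
invariant $X\in\ell^1$ with $X(1)=1$.
\end{proof}

\subsubsection{Uniqueness and stability}

It remains to find a state that can be reached from everywhere. If all $Y_i$
and $Y_{i,b}$ can be zero, cycles without arrivals lead to the empty queue and
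keep it empty. The next lemma also covers slots in which arrivals are certain.

\begin{lemma}\label{lem:reach}
If $\lambda<C$ and Assumption~\ref{as:empty} holds, the overflow queue has a
state $x^*<N$ that is accessible from every state and that returns to itself
in one step with positive probability.
\end{lemma}

\begin{proof}
Call a cycle \emph{quiet} if all $Y_i$ and $Y_{i,b}$ take their smallest
values, and turns and pedestrians occur only where they have probability one.
This event has positive probability. In a quiet cycle, green slot $i$ acts on
$(x,s)$ as follows. If $q_i=1$, and also $s=b$ or $p_i=1$, the queue becomes
$x+y_i$ and is blocked unless it is empty. Otherwise it becomes
$(x+y_i-m)\mathbf 1\{x\ge m\}$ and is unblocked. This map preserves the
coordinatewise order with $u<b$, and so do the red slots.

Let $\phi(x)$ be the overflow queue after a quiet cycle started from $x$, and
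put $x^*=\phi(0)\le\sum_iy_i\le\lambda<N$. If the queue started from $x$ is
empty after some green slot, so is the queue started from $0$, and
$\phi(x)=x^*$. If not, exactly $m$ vehicles leave in every unblocked green
slot, and every blocked slot has $\gamma_i=1$ by~\eqref{eq:gamma}. Then
$\phi(x)\le x+\lambda-C<x$. Repeated quiet cycles therefore lead to $x^*$.
Finally, $\phi(x^*)\ge\phi(0)=x^*$ rules out the second case for $x=x^*$, so
$\phi(x^*)=x^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) and of the converse]
By Lemma~\ref{lem:reach} there is at most one stationary distribution.
By~\eqref{eq:rootfree}, the finite stochastic matrix $\mathbf R$ then has only
one stationary probability vector. The solutions of $\pi\mathbf R=\pi$ are
therefore its multiples, and~\eqref{eq:norm} selects one of them.

By Remark~\ref{rem:meaning}, the overflow queue gets below $N$ in finite mean
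time from any state. Its successive visits to $\{0,\dots,N-1\}$ form a finite
chain with matrix $\mathbf R$, and the mean time from any visit to the next is
at most $1+\max_{x<N}T_x(1)$. In this finite chain $x^*$ is accessible from
every state, so it is reached in finite mean time. Thus the queue is stable.
Convergence follows because $x^*$ is aperiodic.

Conversely, suppose that some state is reached from everywhere in finite mean
time. Start from a larger state $x\ge N$, and let $\sigma$ be the first time
that the overflow queue is below $x$. Then $\E[\sigma]<\infty$. By
Lemma~\ref{lem:cycle}, the queue moves until time $\sigma$ as a random walk
with mean step $\lambda-C$. Its displacement at time $\sigma$ is negative, so
Wald's identity gives $(\lambda-C)\E[\sigma]<0$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{The other slots and performance measures}\label{sub:slots}

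Let $\mathbf X_i=(X_{i,u}(z),X_{i,b}(z))$ be the partial PGFs of the queue
after green slot $i$, split according to the label. The index $0$ stands for
the end of the red period. For $0\le i<g$ and $0\le l<m$, let $\beta_{i,l,s}$
be the probability of state $(l,s)$ after slot $i$. The label $s=b$ occurs
only if $1\le i\le g_1$ and $l\ge1$, so these are the $mg+(m-1)g_1$ unknowns
of~\cite{tb}. Put
$\mathbf P_i=(\sum_l\beta_{i,l,u}z^l,\sum_l\beta_{i,l,b}z^l)$.

Separating the queues of at least $m$ vehicles from the shorter ones in
Assumption~\ref{as:transitions} gives
\begin{equation}\label{eq:slot}
\mathbf X_0=\Bigl(X_g\prod_{i>g}Y_i,\ 0\Bigr),\qquad
\mathbf X_i=(\mathbf X_{i-1}-\mathbf P_{i-1})M_i+\mathbf K_i,
\quad i=1,\dots,g,
\end{equation}
where
\begin{align*}
M_i&=Y_i(z)\begin{pmatrix}(1-p_iq_i)z^{-m}&p_iq_i\\
(1-q_i)z^{-m}&q_i\end{pmatrix},\\
\mathbf K_i&=\beta_{i-1,0,u}\Bigl(1-q_i+q_iY_{i,b}(0),\
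q_i\bigl(Y_{i,b}(z)-Y_{i,b}(0)\bigr)\Bigr)\\
&\qquad+\sum_{l=1}^{m-1}\sum_s\beta_{i-1,l,s}
\bigl(1-\theta_{i,s},\ \theta_{i,s}z^lY_i(z)\bigr).
\end{align*}
When the initial PGF is known, \eqref{eq:slot} contains no unknowns, because
$\mathbf P_{i-1}$ is the part of $\mathbf X_{i-1}$ of degree less than $m$.
With $z^x$ in place of $X_g$, it ends in $(F_x,0)$. With $X_g$ from
Theorem~\ref{thm:main}, it gives the steady-state PGF after every green slot,
and each red slot $i$ contributes a further factor $Y_i(z)$. Averaging over
the $c$ slots gives the queue length at the end of an arbitrary slot, and
Little's law gives the mean delay as in \cite[Section~3.3]{tb}.

To obtain the form of the result in~\cite{tb}, iterate~\eqref{eq:slot} and
add the two components. By the definition of $J$ we have
$\prod_{i>g}Y_i\cdot(1,0)M_1\cdots M_g(1,1)^{\top}=z^{-N}A$. Hence, in steady
state,
\begin{equation}\label{eq:original}
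X_g=\frac{X_n}{D},\qquad
X_n=z^N\sum_{i=1}^g(\mathbf K_i-\mathbf P_{i-1}M_i)M_{i+1}\cdots M_g(1,1)^{\top}.
\end{equation}
This is Equation~(3.17) of~\cite{tb}, with the numerator written out. The
equations for $\beta$ in that paper are:
\begin{itemize}
\item[(E1)] $X_n$ vanishes at the $N-1$ zeros of $D$ in $|z|\le1$ other
than $1$;
\item[(E2)] $X_n'(1)=\delta$;
\item[(E3)] for $1\le i\le g_1$ and $1\le l<m$, $\beta_{i,l,b}$ is the
coefficient of $z^l$ in the second component of $\mathbf K_i$.
\end{itemize}
The second statement below goes beyond what is proved in~\cite{tb}. It is not
needed to determine the steady state.

\begin{proposition}\label{prop:original}
Let $\lambda<C$. In any steady state, the $\beta_{i,l,s}$ solve (E1)--(E3).
There is no other solution if Assumption~\ref{as:empty} holds and $A(0)>0$,
where the latter means that all $Y_i(0)>0$ and all $p_iq_i<1$.
\end{proposition}

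\begin{proof}
(E1) and (E2) follow from $X_n=DX_g$. (E3) follows from~\eqref{eq:slot}, since
the second column of $M_i$ has no pole at $0$.

Now let $\beta$ be any solution. Then $X_n$ is a linear combination of PGFs
with finite means, and $X_n(1)=0$ because each $M_i(1)$ is stochastic. Its
remainder on division by $D$ thus has $N$ zeros and is zero. So $X_n=DX$ with
$X\in\ell^1$, and $X(1)=1$ by (E2). Run~\eqref{eq:slot} with this $\beta$ and
with $X$ in place of $X_g$. This defines Laurent series $\mathbf X_i$. As
$q_g=0$, the computation behind~\eqref{eq:original} gives
$\mathbf X_g=(z^{-N}(AX+X_n),0)=(X,0)$.

We claim that $\mathbf X_i-\mathbf P_i=O(z^m)$ for $0\le i<g$. Consider the
first $i$ for which this fails. The second component is still $O(z^m)$: it is
zero if $i=0$ or $i>g_1$, and otherwise this follows from~\eqref{eq:slot} and
(E3). So the order $d$ of the first component at $z=0$ is less than $m$ and
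less than the order of the second. Since $Y_{i+1}(0)(1-p_{i+1}q_{i+1})>0$, the
first component of $\mathbf X_{i+1}$ has order $d-m<0$, whereas the second has
order at least $\min(d,0)>d-m$. Subtracting $\mathbf P_{i+1}$ preserves both
facts, so the argument repeats up to slot $g$. Then $X$ has a pole at $0$,
which is absurd.

By the claim, \eqref{eq:slot} applies the true transition matrices of the
slots to the coefficients of $X$. So $X$ is invariant with $X(1)=1$. By
Theorem~\ref{thm:main}(c) and the correspondence in the proof of part~(b),
$X=X_g$. The claim then identifies $\beta$ with the steady-state
probabilities.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Special cases}

\begin{example}[Pedestrians in every slot]
Let $m=1$ and $Y_i(z)=Y(z)$, and let $p_i=p$ and $q_i=1$ for $i\le g_1$. A
blockage starts in slot $i+1\le g_1$ with probability $p(1-p)^i$, and then
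$J=g_1-i$. Hence
\[
D(z)=z^g-Y(z)^c\Bigl((1-p)^{g_1}+p\sum_{i=0}^{g_1-1}(1-p)^iz^{g_1-i}\Bigr),
\qquad C=g_2+\sum_{i=1}^{g_1}(1-p)^i.
\]
These agree with the denominator and the stability condition in
\cite[Section~4.1]{tb}.
\end{example}

\begin{example}[A complete calculation]
Let $m=g_1=g_2=1$, $c=3$ and $p_1q_1=\frac12$. Suppose that no vehicles arrive
during green and that $Y_3(z)=\frac12(1+z^2)$. Then $N=2$, $\delta=\frac12$,
and
\[
A=\tfrac14(1+z)(1+z^2),\qquad F_0=\tfrac14(3+z),\qquad F_1=\tfrac14(2+z+z^2).
\]
The zeros of $D$ in the closed disk are $1$ and $1-\sqrt2$, and
$B=\frac14(z-1)\bigl(\pi_0+\pi_1(z-2)\bigr)$. Equations~\eqref{eq:roots}
and~\eqref{eq:norm} read $\pi_0=(1+\sqrt2)\pi_1$ and $3\pi_0+\pi_1=2$. The
overflow queue is therefore geometric, with
$X_g(z)=(2-\sqrt2)/\bigl(1-(\sqrt2-1)z\bigr)$.
\end{example}

\subsection{The conditions for uniqueness}

\begin{example}[Assumption~\ref{as:empty} cannot be omitted]
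Let $m=1$, $g_1=5$ and $g_2=1$, with exactly one arrival in each of the slots
$1$, $3$ and $5$ and none elsewhere. For $i\le5$, take $p_i=0$ and $q_i=1$,
but $Y_{i,b}=Y_i$. Then $\lambda=3<6=C$. The overflow queue moves from $x$ to
$2-x$ for $x=0,1,2$, so it has more than one stationary distribution.
\end{example}

\begin{example}[The original system can be singular]
Let $m=g_1=1$, $p_1=q_1=1$ and $Y_{1,b}=Y_1$, so that $A(0)=0$. Then
$\mathbf K_1-\mathbf P_0M_1=\beta_{0,0,u}Y_1(0)\,(1,-1)$, and $M_2$ has equal
rows. The unknown $\beta_{0,0,u}$ therefore drops out of $X_n$ and appears in
none of (E1)--(E3). If $\lambda<C$, Theorem~\ref{thm:main}(c) still applies
and determines the steady state.
\end{example}

\section{Conclusion and discussion}\label{sec:conclusion}

For loads below capacity, the steady-state analysis of the bFCTL queue reduces
to division by $z^{mg}-A(z)$. The remainders form a finite stochastic matrix,
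and the equations at the zeros are equivalent to the balance equations of that
matrix. This explains why they can be solved.
Equation~\eqref{eq:rootfree} also describes the steady state without reference
to the zeros, although we have not examined its numerical efficiency.

The proofs of parts (a) and (b) of Theorem~\ref{thm:main} use the traffic
model only through Lemma~\ref{lem:cycle} and the finite means of the $F_x$.
They therefore apply unchanged to other blocking mechanisms with these two
properties. The question in~\cite{tb} of a contour-integral representation for
the bFCTL queue is not addressed here.

\end{document}
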